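# Optimal Local Learning Rates for Global SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical case for localized support vector machines (SVMs) rests on the expectation that a global SVM learns everywhere at the rate dictated by the least smooth part of the regression function. We determine when this is true for least squares SVMs with invariant kernels whose RKHS is a Sobolev space of order $m$. Let the regression function have smoothness $\alpha\le 2m$ near a region $T$ and only $\alpha_0\le m$ elsewhere. We derive a local oracle inequality, which shows that the global SVM attains the exact minimax rate on $T$ whenever $\alpha-\alpha_0$ lies below a threshold $g(k)$. The threshold is infinite for Markov kernels. Otherwise it is the number of derivatives by which the kernel is smoother off the diagonal than on it, capped at $m$. We prove that the threshold is sharp for all such kernels on compact manifolds, and on $\mathbb R^d$ under a uniformity condition that the standard kernels meet. Matérn kernels can exploit local smoothness up to $2m$ if $m$ is an integer, but only up to $\alpha_0+m$ otherwise. Deep ReLU neural tangent kernels gain nothing: a jump at the antipode of $T$ determines the rate on $T$, and localization removes this effect.

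## 1. Introduction

Given a sample $D=((x_1,y_1),\dots,(x_n,y_n))$ drawn independently from a distribution $\mathrm P$ on $X\times\mathbb R$, least squares regression asks for an estimate of $f^*(x)=\mathbb E(y|x)$. We study the global least squares SVM, also called kernel ridge regression,
$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n(y_i-f(x_i))^2, \tag{1}$$
where $H$ is the reproducing kernel Hilbert space (RKHS) of a kernel $k$. If $H$ is a Sobolev space in dimension $d$ and $f^*$ has smoothness $\alpha$, then (1) learns with the minimax rate $n^{-2\alpha/(2\alpha+d)}$ for a wide range of $\alpha$ (Caponnetto and De Vito, 2007; Steinwart et al., 2009; Fischer and Steinwart, 2020), until it saturates (Li et al., 2023). In these results $\alpha$ is the smoothness on the whole input space.

Eberts and Steinwart (2015) asked for more: on every region $T$, the rate should correspond to the smoothness of $f^*$ near $T$. They achieved this, up to a factor $n^\xi$, by training separate Gaussian SVMs on the cells of a partition. Localized SVMs were studied further by Mücke (2019), Carratino et al. (2021), Blaschzyk and Steinwart (2022), and Hamm and Steinwart (2022). These works give upper bounds for localized methods and leave open how well the global SVM does on $T$.

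Two effects must be distinguished. First, a single $\lambda$ cannot suit all regions. This is remedied by choosing $\lambda$ for $T$. Second, even for the best $\lambda$, errors made in a rough region may travel through the kernel into $T$. We call this *pollution*, as in numerical analysis. Only pollution is a statistical reason to localize the training itself.

In this article we determine how much pollution there is. We attach to each kernel a number $g(k)\in[0,m]\cup\{\infty\}$ and show that the global SVM is locally minimax optimal as long as the local smoothness exceeds the global one by less than $g(k)$, but not beyond.

| Kernel | $g(k)$ |
|---|---|
| Matérn, integer Sobolev order $m$ (e.g. Laplace, $d$ odd) | $\infty$ |
| Matérn, non-integer $m$ (e.g. Laplace, $d$ even) | $m$ |
| Wendland, $d$ even | $1/2$ |
| Wendland, $d$ odd | $0$ |
| Deep bias-free ReLU neural tangent kernel on the sphere | $0$ |

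The upper bounds contain no logarithmic factors and need no density assumption away from $T$. The lower bounds show, to our knowledge for the first time, that localized training can be polynomially better than a global SVM with the same kernel that is tuned for the region in question. Gaussian kernels and other loss functions are not treated.

The closest earlier results concern kernels that invert a differential operator. One-dimensional smoothing splines act as local smoothers (Silverman, 1984; Nychka, 1995), and exponential localization is known for noise-free interpolation with such kernels (Hangelbroek et al., 2010; Schäfer et al., 2021). Stein (2011) links the screening effect in kriging to the regularity of the spectral density. Zakai and Ritov (2009) relate consistency to localizability, without rates. Hou and Li (2026) obtain optimal pointwise rates for a wavelet kernel under a global Hölder condition. The form of our oracle inequality is modelled on the interior estimates of Nitsche and Schatz (1974), and its proof uses the hole-filling idea of Widman (1971).

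Section 2 describes the setting and Section 3 presents the oracle inequality. Section 4 examines standard kernels. Section 5 contains the learning rates, the lower bounds, and a data-dependent parameter selection. The theorems are proved in Section 6.

## 2. Description of the Setting

Let $X$ be $\mathbb R^d$ or a compact connected $d$-dimensional Riemannian manifold without boundary. The inputs lie in a set $\Omega$, which is a closed ball in the first case and $X$ in the second. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2(X)$, and put $\Lambda:=(1-\Delta)^{1/2}$. The Sobolev space $W^s$, $s\in\mathbb R$, has the norm $\|u\|_s:=\|\Lambda^su\|_{L_2(X)}$. The following assumption holds throughout.

**(K)** For some $m>d/2$ we have $H=W^m$ and $\langle f,g\rangle_H=\langle Af,g\rangle$, where the self-adjoint operator $A$ commutes with $\Lambda$ and satisfies $c\Lambda^{2m}\le A\le C\Lambda^{2m}$.

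Then $K:=A^{-1}$ is the integral operator of $k$. Assumption (K) covers all translation invariant kernels on $\mathbb R^d$ or the torus with Fourier transform $\hat k(\omega)\asymp(1+|\omega|^2)^{-m}$. It also covers all dot-product kernels on the sphere with eigenvalues $\mu_l\asymp(1+l)^{-2m}$, where $l$ is the degree.

Next we fix the region and the distribution.

**(T)** $T$ is compact with non-empty interior, $\varrho\in(0,1]$, and $U:=\{x:\operatorname{dist}(x,T)<\varrho\}$ is contained in $\Omega$.

**(P)** $\mathrm P_X(\Omega)=1$, $\mathbb Ey^2\le M$, and $\operatorname{Var}(y|x)\le M$. On $U$, the marginal $\mathrm P_X$ has a density with values in $[1/M,M]$.

Let $\|\cdot\|_S$ be the norm of $L_2(\mathrm P_X|_S)$. The expected excess risk on $T$ is
$$\mathcal E_T(\mathrm P,\lambda,n):=\mathbb E_{D\sim \mathrm P^n}\|f_{D,\lambda}-f^*\|_T^2 .$$
We use a global and a local approximation error,
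$$a(\lambda):=\inf_{g\in H}\ \|g-f^*\|_\Omega^2+\lambda\|g\|_H^2,\qquad a_U(\lambda):=\inf_{g\in W^{2m}}\ \|g-f^*\|_U^2+\lambda^2\|g\|_{2m}^2 .$$
Let $B^\alpha$ be the Besov space $B^\alpha_{2,\infty}(X)$, except that $B^{2m}:=W^{2m}$. For $\alpha>0$ and $0\le\alpha_0\le\min\{\alpha,m\}$, our smoothness assumption reads as follows.

**(S)** On $U$, $f^*$ agrees with a function of $B^\alpha$-norm at most $M$. Moreover, $a(\lambda)\le M\lambda^{\alpha_0/m}$ for all $\lambda>0$.

The second condition is the usual description of global smoothness $\alpha_0$. For a suitable $M$ it holds if $\mathrm P_X$ has a bounded density and $f^*\in W^{\alpha_0}$, or $f^*\in B^{\alpha_0}$ with $0<\alpha_0<m$. For $\alpha_0=0$ it follows from (P), so that no smoothness is required outside $U$.

Let $\mathcal P$ be the set of distributions satisfying (P) and (S). The worst-case risk of the global SVM tuned for $T$ is
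$$\mathcal E_n^*:=\inf_{\lambda>0}\ \sup_{\mathrm P\in\mathcal P}\ \mathcal E_T(\mathrm P,\lambda,n).$$
For large $M$, no estimator beats the rate $n^{-2\alpha/(2\alpha+d)}$ on $T$ uniformly over $\mathcal P$ (Györfi et al., 2002, Theorem 3.2). We say that the global SVM **learns locally at $(\alpha,\alpha_0)$** if there is a sequence $(\lambda_n)$ with the following property. For all $\Omega$ and $M$ there are $C,N$ such that
$$\mathcal E_T(\mathrm P,\lambda_n,n)\le C\varrho^{-N}n^{-\frac{2\alpha}{2\alpha+d}}\qquad\text{for all }T,\ \varrho,\ n,\text{ and }\mathrm P\in\mathcal P .$$

## 3. A Local Oracle Inequality for Global SVMs

The operator $K$ smooths by exactly $2m$ derivatives. Pollution depends on how much more it smooths off the diagonal.

**Definition 1.** Let $\delta\ge0$. The kernel is *$\delta$-local* if there are $C,N$ such that
$$|\langle Ku,v\rangle|\le Cr^{-N}\|u\|_{-2m-\delta}\|v\|_0 \tag{2}$$
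for all $r\in(0,1]$ and all $u,v\in C_c^\infty(X)$ whose supports have distance at least $r$. It is *weakly $\delta$-local* if, for every pair of disjoint compact sets, (2) holds for all $u$ and $v$ supported in them, with some constant in place of $Cr^{-N}$. It is *Markov* if $\langle u,v\rangle_H=0$ whenever $u,v\in C_c^\infty(X)$ have disjoint supports. We set
$$g(k):=\begin{cases}\infty&\text{if $k$ is Markov,}\\ \min\{m,\ \sup\{\delta: k\text{ is $\delta$-local}\}\}&\text{otherwise.}\end{cases}$$

Every kernel is $0$-local. The name Markov refers to the associated Gaussian process (Pitt, 1971). A translation invariant kernel on $\mathbb R^d$ is Markov exactly if $1/\hat k$ is a polynomial.

**Theorem 2.** *Assume (T) and (P). Let $\theta:=\delta/m$ if $k$ is $\delta$-local with $0\le\delta\le m$, or $\theta:=2$ if $k$ is Markov. Then, for all $n\ge2$ and $(n^{-1}\log^2n)^{2m/d}\le\lambda\le1$,*
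$$\mathcal E_T(\mathrm P,\lambda,n)\le C\varrho^{-N}\Big(a_U(\lambda)+\frac{\lambda^{-d/(2m)}}{n}+\lambda^\theta a(\lambda)\Big), \tag{3}$$
*where $C$ and $N$ depend only on $k$, $\delta$, $\Omega$, and $M$.*

The first two terms are the local bias and the variance. The third is the pollution: the global approximation error reaches $T$ only after being damped by $\lambda^\theta$.

The proof applies without change if the sum in (1) is restricted to the samples in a cell containing $U$. Hence (3) also holds for the localized SVM, with $a(\lambda)$ replaced by the approximation error on that cell.

## 4. Locality of Standard Kernels

**Example 3 (Matérn kernels).** Let $\hat k(\omega)=c(\gamma^{-2}+|\omega|^2)^{-m}$ on $\mathbb R^d$. Away from the origin $k$ is smooth. Its derivatives decay rapidly at infinity and grow at most polynomially near the origin. Hence $k$ is $\delta$-local for every $\delta$. It is Markov exactly if $m\in\mathbb N$. The Laplace kernel has $m=(d+1)/2$.

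**Example 4 (Wendland kernels).** The compactly supported kernel $\phi_{d,j}$ with $j\ge1$ satisfies (K) with $m=(d+1)/2+j$ (Wendland, 2005, Theorem 10.35). On the unit sphere it vanishes to the exact order $\nu=\lfloor d/2\rfloor+2j+1$. Split it smoothly into a part near the origin and a part near the unit sphere. The first part behaves as in Example 3. By the usual Bessel asymptotics, the Fourier transform of the second is $c|\omega|^{-2m-\delta}(\cos(|\omega|-c')+o(1))$, where $c\neq0$ and
$$\delta=\nu+\tfrac{d+1}2-2m=\lfloor d/2\rfloor-\tfrac{d-1}{2}.$$
So the kernel is $\delta$-local, with $\delta=0$ for odd $d$ and $\delta=1/2$ for even $d$. Testing with $u(x)=\psi(x)e^{i\omega\cdot x}$, where $\psi$ has small support, shows that it is not weakly local of any higher order.

**Example 5 (Neural tangent kernels).** On the sphere $S^d$, the neural tangent kernel of a bias-free ReLU network with at least three layers has positive eigenvalues satisfying
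$$l^{2m}\mu_l\to c_+\ \ (l\text{ even}),\qquad l^{2m}\mu_l\to c_-\ \ (l\text{ odd}),\qquad c_\pm>0,\quad c_+\ne c_-, \tag{4}$$
with $m=(d+1)/2$ (Bietti and Bach, 2021). The two limits differ because $k(x,x')$ is singular at $x'=-x$. Theorems 6 and 11 below show that (4) implies $g(k)=0$.

Every $\delta\in[0,m]$ occurs as a value of $g(k)$, for instance for $\hat k(\omega)=(1+|\omega|^2)^{-m}\big(2+(1+|\omega|^2)^{-\delta/2}\cos\omega_1\big)$.

## 5. Local Learning Rates

### 5.1 Upper Bounds

Balancing the terms in (3) gives the following rates.

**Theorem 6.** *Let $\alpha\le2m$. Suppose that $k$ is Markov, or that $\alpha-\alpha_0\le m$ and $k$ is $(\alpha-\alpha_0)$-local. Then the global SVM learns locally at $(\alpha,\alpha_0)$, with any $\lambda_n\asymp n^{-2m/(2\alpha+d)}$.*

In particular, for $\alpha\le m$ a global Matérn SVM is minimax optimal on $T$, however rough $f^*$ and $\mathrm P_X$ are outside $U$.

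### 5.2 Lower Bounds

We now show that both restrictions in Theorem 6 are needed. First, local rates force the kernel to be smooth off the diagonal.

**Theorem 7.** *Let $0\le\delta<\alpha-\alpha_0$.*

1. *If $\mathcal E_n^*=O(n^{-2\alpha/(2\alpha+d)})$ for all $\Omega$, $M$, $T$, and $\varrho$, then $k$ is weakly $\delta$-local.*
2. *If $X$ is compact and the global SVM learns locally at $(\alpha,\alpha_0)$, then $k$ is $\delta$-local.*

The proof uses only uniformly distributed inputs. Second, no amount of smoothness off the diagonal can replace the Markov property.

**Theorem 8.** *Let $\sigma:=\alpha_0+m\le\alpha$. If $k$ is not Markov, there are $\Omega$, $T$, and $\varrho$ such that, for large $M$,*
$$\liminf_{n\to\infty}\ n^{\frac{2\sigma}{2\sigma+d}}\,\mathcal E_n^*>0 .$$
*For Matérn kernels with $m\notin\mathbb N$, this holds whenever $\overline U\ne\Omega$. If $m>d/2+1$, both statements remain true when $\mathcal P$ is restricted to distributions with $|y|\le M$.*

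Together, the three theorems identify the threshold.

**Corollary 9.** *Let $\alpha\le2m$. If $X=\mathbb R^d$, assume that the suprema of the orders of locality and of weak locality of $k$ agree, as they do in Examples 3 and 4. Then the global SVM learns locally at $(\alpha,\alpha_0)$ if $\alpha-\alpha_0<g(k)$, and it does not if $\alpha-\alpha_0>g(k)$.*

For Matérn kernels we obtain the exact rate for all parameters.

**Corollary 10.** *Let $k$ be a Matérn kernel, $\overline U\ne\Omega$, and $M$ large. Then*
$$\mathcal E_n^*\asymp n^{-\frac{2\sigma}{2\sigma+d}},\qquad\sigma=\begin{cases}\min\{\alpha,2m\}&\text{if }m\in\mathbb N,\\ \min\{\alpha,\alpha_0+m\}&\text{if }m\notin\mathbb N.\end{cases}$$

By contrast, the remark after Theorem 2 gives the exponent $\min\{\alpha,2m\}$ for every $m$ if the SVM is trained on the cell $U$ alone. For the common Matérn kernels with $m-d/2\in\{\frac12,\frac32,\frac52\}$, localization can therefore improve the worst-case local rate in even dimensions, while in odd dimensions there is no pollution to remove.

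For neural tangent kernels, pollution is total and occurs for a fixed distribution.

**Theorem 11.** *Let $k$ be a dot-product kernel on $S^d$ satisfying (4), and let $T$ be a closed cap disjoint from $-T$. Let $\mathrm P_X$ be uniform and $y-f^*(x)$ an independent random sign. Let $\varphi\in L_2$ be supported in the interior of $-T$, with approximation error $a(\lambda)\asymp\lambda^{\alpha_0/m}$ for $\lambda\le1$, where $0<\alpha_0<m$. If $f^*=c_0+\varphi$ with a sufficiently large constant $c_0$, then*
$$\inf_{\lambda>0}\mathcal E_T(\mathrm P,\lambda,n)\asymp n^{-\frac{2\alpha_0}{2\alpha_0+d}} .$$

For example, the indicator of a small cap has $\alpha_0=1/2$. The kernel of Example 5 then learns on $T$ with rate $n^{-1/(d+1)}$, although $f^*$ is constant near $T$. An SVM with the same kernel, trained only on a cap slightly larger than $T$, achieves at least $n^{-(d+1)/(2d+1)}$ by (3).

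In all these lower bounds, $\lambda$ does not depend on the sample. In Theorem 11 it may depend on $\mathrm P$.

### 5.3 Data-Dependent Parameter Selection

Theorem 6 requires knowledge of $\alpha$. To avoid this, it suffices to localize the validation step. Assume $|y|\le M$. On the first half of the data, compute the global SVMs for $\lambda=2^{-i}$, $0\le i\le(2m/d)\log_2n$, and clip them at $\pm M$. Let $\hat f_T$ be the one with the smallest squared error on those samples of the second half that lie in $T$.

**Theorem 12.** *Under the assumptions of Theorem 6, every $\mathrm P\in\mathcal P$ with $|y|\le M$ satisfies*
$$\mathbb E\|\hat f_T-f^*\|_T^2\le C\varrho^{-N}n^{-\frac{2\alpha}{2\alpha+d}} .$$

The training step does not depend on $T$. One regularization path thus serves all regions, each at the rate given by its own smoothness.

## 6. Proofs

Constants $c,C,N$ may change from line to line. We write $\mathrm D(\cdot)$ and $\mathrm P(\cdot)$ for empirical and true means, $S^{+r}$ for the closed $r$-neighborhood of $S$, and
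$$h:=\min\{1,\lambda^{1/(2m)}\},\qquad |F|_\lambda^2:=\mathrm P(F^2)+\lambda\|F\|_H^2 .$$
The SVM $f=f_{D,\lambda}$ is characterized by
$$\lambda\langle f,F\rangle_H+\mathrm D\big((f-y)F\big)=0,\qquad F\in H. \tag{5}$$

### 6.1 Auxiliary Results

For every closed set $S$ and $r\in(0,1]$ there is a smooth $0\le\chi\le1$ that equals $1$ on $S$, is supported in $S^{+r}$, and has $\|\chi\|_{C^j}\le C_jr^{-j}$. We call it an *$r$-cutoff* of $S$. Since $\Lambda^s$ is a pseudodifferential operator of order $s$ (Taylor, 1981), we have, for all real $s,a,b$,
$$\|\chi u\|_s\le Cr^{-N}\|u\|_s,\qquad\|\Lambda^m(\chi u)-\chi\Lambda^mu\|_0\le Cr^{-N}\|u\|_{m-1}, \tag{6}$$
$$\|(1-\chi)\Lambda^su\|_a\le Cr^{-N}\|u\|_b\qquad\text{if $\chi=1$ on }(\operatorname{supp}u)^{+r}. \tag{7}$$
Let $\psi_1,\dots,\psi_B$ be $r$-cutoffs, or differences of two of them, with $\sum_j\psi_j^2\le1$. By (6), $\sum_j\|\psi_ju\|_m^2\le2\|u\|_m^2+CBr^{-N}\|u\|_{m-1}^2$. Interpolation then gives
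$$\sum_{j=1}^B\|\psi_ju\|_m^2\le3\|u\|_m^2+C_Br^{-N}\|u\|_0^2 . \tag{8}$$
We also need the Gagliardo–Nirenberg inequality
$$\|F\|_\infty^2\le Ch^{-d}\big(\|F\|_0^2+h^{2m}\|F\|_m^2\big), \tag{9}$$
which remains true if the first two norms are taken over $\Omega$.

For a closed subspace $V\subset H$, we call $D$ *regular for $V$* if $|\mathrm D(F^2)-\mathrm P(F^2)|\le\frac12|F|_\lambda^2$ for all $F\in V$. In this case
$$\tfrac12|F|_\lambda^2\le \mathrm D(F^2)+\lambda\|F\|_H^2\le\tfrac32|F|_\lambda^2,\qquad F\in V. \tag{10}$$
For a function $\xi(x,y)$, let $Z_V(\xi):=\sup\{|(\mathrm D-\mathrm P)(\xi F)|:F\in V,\ |F|_\lambda\le1\}$.

**Lemma 13.** *Let $b\ge1$ and $F(x)^2\le b|F|_\lambda^2$ for all $F\in V$ and $x\in\Omega$. Then $\mathbb EZ_V(\xi)^2\le b\,\mathrm P(\xi^2)/n$. Moreover, $D$ fails to be regular for $V$ with probability at most $Cbe^{-cn/b}$, even conditionally on one sample point.*

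**Proof.** Let $\kappa_x$ represent evaluation at $x$ in $(V,|\cdot|_\lambda)$, so that $|\kappa_x|_\lambda^2\le b$. The first claim follows from $Z_V(\xi)=|(\mathrm D-\mathrm P)(\xi\kappa_x)|_\lambda$.

Regularity means that the average of the independent centered operators $\Xi_i=\kappa_{x_i}\otimes\kappa_{x_i}-\mathrm P(\kappa_x\otimes\kappa_x)$ has norm at most $1/2$. We have $\|\Xi_i\|\le b$, $\|\mathbb E\Xi_i^2\|\le b$, and $\operatorname{tr}\mathbb E\Xi_i^2\le b^2$. Under these conditions, the operator Bernstein inequality of Minsker (2017) bounds the probability that the average has norm above $1/4$ by $Cbe^{-cn/b}$. Replacing one sample point changes the average by at most $b/n$, and we may assume $b/n\le1/4$. ∎

Let $V_U$ be the closure of the functions in $H$ with compact support in $U$. By (9) and (P), Lemma 13 applies to $V_U$ with $b=Ch^{-d}$. If $\mathrm P_X$ is uniform on $\Omega$, it also applies to $V=H$ with $b=Ch^{-d}$. Put $t_n:=(n^{-1}\log^2n)^{1/d}$. For $h\ge t_n$, the failure probability decays faster than any power of $n$.

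### 6.2 Proofs of Section 3

We first transfer locality from the kernel to the inner product. The argument follows the classical proof of decay for inverses of band matrices (Demko et al., 1984).

**Lemma 14.** *If $k$ is $\delta$-local, then $|\langle u,v\rangle_H|\le Cr^{-N}\|u\|_{m-\delta}\|v\|_m$ for all $u,v\in H$ whose supports have distance at least $r\in(0,1]$.*

**Proof.** By approximation it suffices to consider smooth functions. Let $Q$ be a self-adjoint operator of finite order that commutes with $\Lambda$. Say that $Q$ has *off-diagonal order $t$* if $|\langle Qu,v\rangle|\le Cr^{-N}\|u\|_a\|v\|_b$ for some $a,b$ with $a+b=t$ and all $u,v$ with supports at distance at least $r$.

The bound then holds for all $a,b$ with $a+b=t$. Indeed, write $\langle Qu,v\rangle=\langle Q\Lambda^su,\Lambda^{-s}v\rangle$, and cut off $\Lambda^su$ and $\Lambda^{-s}v$ to the $r/3$-neighborhoods of the two supports. The main term is controlled by (6) and the remainders by (7). The same argument shows that $Q\Lambda^s$ has off-diagonal order $t+s$.

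By (K) there is $c>0$ such that $Q:=1-c\Lambda^{2m}K$ has norm at most some $q<1$ on every $W^s$. By (2), $Q$ has off-diagonal order $-\delta$.

Fix $j\ge1$ and put $r':=r/(3j)$. Let $v_0:=v$ and $v_i:=\chi_iQv_{i-1}$, where $\chi_i$ is an $r'$-cutoff of $(\operatorname{supp}v_{i-1})^{+r'}$. Then $\|v_i\|_0\le q^i\|v\|_0$, $\langle u,v_j\rangle=0$, and
$$Q^jv=v_j+\sum_{i=1}^jQ^{j-i}(1-\chi_i)Qv_{i-1}.$$
The supports of $1-\chi_i$ and $v_{i-1}$ have distance at least $r'$. Therefore
$$|\langle u,Q^jv\rangle|\le\sum_{i=1}^j\big|\langle(1-\chi_i)Q^{j-i}u,\,Qv_{i-1}\rangle\big|\le Cjq^{j-1}(j/r)^N\|u\|_{-\delta}\|v\|_0 .$$
Hence $\sum_{j\ge0}Q^j$ has off-diagonal order $-\delta$, and $A=c\Lambda^{2m}\sum_{j\ge0}Q^j$ has off-diagonal order $2m-\delta$. ∎

The next lemma is the core of the upper bound. Fix $\lambda\le1$ and $g\in W^{2m}$. Put $f:=f_{D,\lambda}$, $w:=f-g$, and
$$E:=Z_{V_U}(y-f^*)^2+\mathrm D\big(\mathbf 1_U(g-f^*)^2\big)+\lambda^2\|g\|_{2m}^2,\qquad G:=\mathrm D\big((f-f^*)^2\big)+\lambda\|f\|_H^2 .$$

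**Lemma 15.** *Let $\theta$ be as in Theorem 2 and let $D$ be regular for $V_U$. Then, for all compact $S$ and $r\in(0,1]$ with $S^{+r}\subset U$,*
$$\|w\|_{L_2(S)}^2\le Cr^{-N}\Big(E+\lambda^\theta G+\lambda\|w\|_{L_2(S^{+r})}^2\Big).$$

**Proof.** Denote the bracket by $W$. For $j\ge0$ let $s_j:=rj/(j+1)$ and $r_j:=(s_{j+1}-s_j)/2$, and let $\chi_j$ be an $r_j$-cutoff of $S^{+s_j}$. The supports of $\chi_j$ and $1-\chi_{j+1}$ have distance at least $r_j$. Put
$$\psi_j:=\chi_{j+1}-\chi_j\ge0,\qquad e_j:=|\chi_jw|_\lambda^2 .$$
We write $\Gamma_j$ for quantities of the form $C((j+1)/r)^N$.

*Step 1: the energy is controlled by the adjacent shell.* Insert $F=\chi_jw$ into (5) and decompose
$$f=\chi_jw+\psi_jw+\chi_{j+1}g+(1-\chi_{j+1})f .$$
Since $\chi_j^2\le\chi_j$, (10) yields
$$\tfrac12e_j\le \mathrm D\big((y-g)\chi_jw\big)-\lambda\big\langle\psi_jw+\chi_{j+1}g+(1-\chi_{j+1})f,\ \chi_jw\big\rangle_H .$$
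Splitting $y-g=(y-f^*)+(f^*-g)$ and using (10), we bound the first term by $C(Ee_j)^{1/2}$. Since $\|\chi_jw\|_0^2\le Me_j$, we also have
$$\lambda|\langle\chi_{j+1}g,\chi_jw\rangle_H|\le C\lambda\|\chi_{j+1}g\|_{2m}\|\chi_jw\|_0\le\Gamma_j(Ee_j)^{1/2}.$$
The term containing $(1-\chi_{j+1})f$ vanishes if $k$ is Markov. If $k$ is $\delta$-local, we use Lemma 14 and $h^{m-\delta}\|u\|_{m-\delta}\le\|u\|_0+h^m\|u\|_m$ to bound it by
$$\Gamma_j\lambda\|f\|_H\|\chi_jw\|_{m-\delta}\le\Gamma_jh^\delta(Ge_j)^{1/2}.$$
The remaining term is at most $\lambda^{1/2}\|\psi_jw\|_H\,e_j^{1/2}$. Altogether,
$$e_j\le C\lambda\|\psi_jw\|_m^2+\Gamma_jW, \tag{11}$$
where $C$ does not depend on $j$ or $r$.

*Step 2: averaging over shells.* Let $B\in\mathbb N$ and $i<j\le i+B$. Since $\chi_iw=\chi_i\chi_jw$, (8) gives
$$e_i\le Ce_j+\Gamma_iW .$$
Moreover, $\psi_jw=\psi_j\chi_{i+B+2}w$ and $\sum_j\psi_j\le1$. So (8) also gives
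$$\lambda\sum_{j=i+1}^{i+B}\|\psi_jw\|_m^2\le Ce_{i+B+2}+\Gamma_iW .$$
Here $\Gamma_i$ may depend on $B$, but $C$ does not. Averaging (11) over $j$, we obtain $e_i\le(C/B)e_{i+B+2}+\Gamma_iW$.

Fix $B\ge2C$ and iterate. By (6), $e_j$ grows at most polynomially in $j$, so
$$e_0\le\sum_{t\ge0}2^{-t}\,\Gamma_{t(B+2)}\,W\le Cr^{-N}W .$$
Finally, $\|w\|_{L_2(S)}^2\le Me_0$. ∎

**Proof of Theorem 2.** Let $D$ be regular for $V_U$. We apply Lemma 15 with $r=\varrho/3$, first to $T$ and then to $T^{+\varrho/3}$. This gives
$$\|w\|_{L_2(T)}^2\le C\varrho^{-N}\Big(E+\lambda^\theta G+\lambda^2\|w\|_{L_2(T^{+2\varrho/3})}^2\Big).$$
Let $\chi$ be a $\varrho/4$-cutoff of $T^{+2\varrho/3}$. By (10) and (6),
$$\|\chi w\|_0^2\le C\big(\mathrm D(\chi^2w^2)+\lambda\|\chi w\|_H^2\big)\le C\varrho^{-N}\big(G+E+\lambda\|g\|_{2m}^2\big).$$
Since $\theta\le2$, we conclude that
$$\|f-f^*\|_T^2\le C\varrho^{-N}(E+\lambda^\theta G)+2\|g-f^*\|_U^2 . \tag{12}$$
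Lemma 13 gives $\mathbb EE\le Ch^{-d}/n+\|g-f^*\|_U^2+\lambda^2\|g\|_{2m}^2$.

To bound $\mathbb EG$, condition on the inputs. Then $f$ is the sum of the SVM for the labels $f^*(x_i)$ and the SVM for the centered noise, and the cross terms in $G$ have mean zero. The first SVM minimizes $\mathrm D((F-f^*)^2)+\lambda\|F\|_H^2$, so its expected contribution is at most $a(\lambda)$. The second contributes at most $\frac Mn\sum_j\tau_j/(\tau_j+\lambda)$, where $\tau_j$ are the eigenvalues of the kernel matrix divided by $n$.

For every probability measure $\nu$ on $\Omega$, the $j$-th singular value of the embedding $W^m\to L_2(\nu)$ is at most $Cj^{-m/d}$, with $C$ independent of $\nu$ (Birman and Solomyak, 1967). Hence $\tau_j\le Cj^{-2m/d}$ and
$$\mathbb EG\le a(\lambda)+Ch^{-d}/n .$$

If $D$ is not regular, we use $\|f\|_\infty^2\le C\lambda^{-1}\mathrm D(y^2)$ and $\lambda^{-1}\le Cn^{2m/d}$. By the conditional bound in Lemma 13, this event contributes at most $C/n$ to the expectation. Taking expectations in (12) and the infimum over $g$ proves (3). ∎

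### 6.3 Proofs of the Upper Bounds of Section 5

**Proof of Theorem 6.** For $\alpha<2m$, $B^\alpha$ is the real interpolation space $(L_2,W^{2m})_{\alpha/(2m),\infty}$. Thus $a_U(\lambda)\le C\lambda^{\alpha/m}$, and this is obvious for $\alpha=2m$. With $\theta=2$ or $\theta=(\alpha-\alpha_0)/m$, we also have $\lambda^\theta a(\lambda)\le M\lambda^{\alpha/m}$. Theorem 2 gives the claim for large $n$. For the finitely many other $n$, use $\|f_{D,\lambda}\|_\infty^2\le C\lambda^{-1}\mathrm D(y^2)$. ∎

**Proof of Theorem 12.** For bounded labels, validation among $J$ bounded candidates has expected excess risk at most twice that of the best candidate plus $C(1+\log J)/n$ (Györfi et al., 2002, Theorem 7.1). Apply this after multiplying the labels and the candidates by $\mathbf 1_T$. Here $J=O(\log n)$, the grid contains a value $\lambda\asymp n^{-2m/(2\alpha+d)}$, and clipping does not increase the error. So Theorem 6 yields the claim. ∎

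### 6.4 Proofs of the Lower Bounds of Section 5

From now on, $y-f^*(x)$ is an independent random sign. Let $\tilde f$ be the SVM for the noise-free labels $f^*(x_i)$. Then
$$\mathcal E_T=\mathbb E\|\tilde f-f^*\|_T^2+\mathbb E\|f_{D,\lambda}-\tilde f\|_T^2 .$$
A *bump of radius $t$* is a fixed non-zero test function, rescaled in a chart to a ball of radius $t$ inside $T$. It satisfies $\|\varphi\|_s\le Ct^{-s}\|\varphi\|_0$ for $s\ge0$, and $\|\varphi\|_{L_1}\le Ct^{d/2}\|\varphi\|_0$.

**Lemma 16.** *Assume (T) and (P). There are $c,h_0>0$ such that $\mathcal E_T\ge c\max\{h,t_n\}^{-d}/n$ for all large $n$ and all $\lambda$ with $h\le h_0$.*

**Proof.** Given the inputs, the variance of $f_{D,\lambda}(x)$ is $\mathbf k_x^\top(\mathbf K+n\lambda)^{-2}\mathbf k_x$, where $\mathbf K$ is the kernel matrix and $\mathbf k_x=(k(x,x_i))_i$. This decreases in $\lambda$, so, as in Li et al. (2023), we may assume $h\ge t_n$. Then $D$ is regular for $V_U$ with probability at least $1/2$. Fix such inputs.

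Let $\mathcal S$ map a label vector, with the empirical norm, to its SVM, regarded as an element of $L_2(\mathrm P_X|_T)$. The integrated variance equals $\|\mathcal S\|_{\mathrm{HS}}^2/n$.

Take at least $c(bh)^{-d}$ bumps $\varphi_i$ of radius $bh$ with disjoint supports, where $b$ is a large constant. By (1),
$$\mathrm D\big((\mathcal S\varphi_i-\varphi_i)^2\big)+\lambda\|\mathcal S\varphi_i\|_H^2\le\lambda\|\varphi_i\|_H^2\le Cb^{-2m}\|\varphi_i\|_T^2 .$$
Apply (10) to $\chi(\mathcal S\varphi_i-\varphi_i)$, where $\chi$ is a $\varrho/2$-cutoff of $T$. For large $b$ this gives $\|\mathcal S\varphi_i-\varphi_i\|_T\le\frac12\|\varphi_i\|_T$. By (10) we also have $\mathrm D(\varphi_i^2)\le C\|\varphi_i\|_T^2$. The label vectors of the $\varphi_i$ are orthogonal, and hence
$$\|\mathcal S\|_{\mathrm{HS}}^2\ge\sum_i\frac{\|\mathcal S\varphi_i\|_T^2}{\mathrm D(\varphi_i^2)}\ge ch^{-d}. \qquad∎$$

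If $\mathrm P_X$ is uniform on $\Omega$ with density $p$, let $K_{\mathrm P}:=p\mathbf 1_\Omega K\mathbf 1_\Omega$ and $R_\lambda:=K_{\mathrm P}(K_{\mathrm P}+\lambda)^{-1}$. We identify $R_\lambda f^*$ with the minimizer in the definition of $a(\lambda)$.

**Lemma 17.** *Let $\mathrm P_X$ be uniform on $\Omega$, $n$ large, and $h\ge t_n$. Then, with $C$ independent of $T$ and $f^*$,*
$$\|R_\lambda f^*-f^*\|_T^2\le4\,\mathcal E_T+C\frac{h^{-d}}n\|R_\lambda f^*-f^*\|_\Omega^2 .$$

**Proof.** Let $F:=\tilde f-R_\lambda f^*$ and $\xi:=f^*-R_\lambda f^*$. Subtracting the population version of (5) from the noise-free one gives
$$\lambda\|F\|_H^2+\mathrm D(F^2)=(\mathrm D-\mathrm P)(\xi F).$$
If $D$ is regular for $H$, then $|F|_\lambda\le2Z_H(\xi)$, and so $\|\xi\|_T^2\le2\|\tilde f-f^*\|_T^2+8Z_H(\xi)^2$. This event has probability at least $1/2$. Integrate over it and use Lemma 13. ∎

**Lemma 18.** *For large $M$ and $n$, and all $\lambda>0$,*
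$$\sup_{\mathrm P\in\mathcal P}\mathcal E_T\ge c\min\Big\{\frac{h^{-d}}n+h^{2\min\{\alpha,2m\}},\ \log^{-2}n\Big\}.$$

**Proof.** Let $\mathrm P_X$ be uniform. If $h<t_n$, Lemma 16 suffices, so let $h\ge t_n$.

Take $f^*=\varphi$, a bump of radius $t=\varepsilon h$ with $\|\varphi\|_0=t^\alpha$. This is admissible. By (9),
$$|R_\lambda\varphi|_\lambda^2=\mathrm P(\varphi R_\lambda\varphi)\le C\varepsilon^{d/2}\|\varphi\|_T\,|R_\lambda\varphi|_\lambda .$$
For a small constant $\varepsilon$ we get $\|R_\lambda\varphi-\varphi\|_T\ge\frac12\|\varphi\|_T$, while $\|R_\lambda\varphi-\varphi\|_\Omega\le\|\varphi\|_T$. Since $h^{-d}/n\le\log^{-2}n$, Lemma 17 yields $\sup\mathcal E_T\ge ch^{2\alpha}$. This settles the case $h>h_0$.

For $h\le h_0$, Lemma 16 adds the term $h^{-d}/n$. Finally, let $f^*$ be a fixed bump. Then
$$\lambda a(1)\le a(\lambda)=\mathrm P\big((f^*-R_\lambda f^*)f^*\big)\le C\|R_\lambda f^*-f^*\|_T .$$
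Lemmas 17 and 16 now give $\sup\mathcal E_T\ge c\lambda^2=ch^{4m}$. ∎

**Proof of Theorem 7.** Put $\tau:=(2m+\alpha)(1-\varepsilon)-\alpha_0$, with $\varepsilon>0$ so small that $\tau>2m+\delta$. Fix an integer $J\ge\tau/(\varepsilon m)$.

Let $S,S'$ be compact sets at distance at least $r\in(0,1]$. Choose $\Omega\supset(S\cup S')^{+1}$ and let $\mathrm P_X$ be uniform. Put $\varrho:=r/(4J+4)$ and $T_j:=S^{+2(j+1)\varrho}$ for $0\le j\le J$. Let $\chi_j$ be a $\varrho$-cutoff of $T_j^{+\varrho}$, and $\psi$ an $r/3$-cutoff of $S'$.

Let $u$ be supported in $S'$, and let $\Pi_l$ be the spectral projection of $\Lambda$ onto $[2^l,2^{l+1})$. Then $u=\sum_{l\ge0}\psi\Pi_lu$. The function $v:=\psi\Pi_lu/\|\Pi_lu\|_0$ vanishes on $T_J$ and satisfies $\|v\|_s\le C_s2^{ls}$ for all real $s$. It suffices to prove
$$\|Kv\|_{T_0}\le C2^{-l\tau} \tag{13}$$
for large $l$, because summation over $l$ then gives $\|Ku\|_{L_2(S)}\le C\|u\|_{-2m-\delta}$.

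Fix $j<J$. By assumption, some sequence $(\lambda_n)$ attains the optimal rate on $T_j$. By Lemma 18, it satisfies $h\asymp n^{-1/(2\alpha+d)}$. We can therefore choose $n$ such that $h\asymp2^{-l(1-\varepsilon)}$. On $\Omega$ we have
$$pKv=R_\lambda(pKv+\lambda v)=R_\lambda F+pR_\lambda z,$$
where
$$F:=(1-\chi_j)pKv+\lambda v,\qquad z:=\chi_jKv .$$

The function $F$ vanishes on $T_j^{+\varrho}$, and $\|F\|_{\alpha_0}\le C\lambda2^{l\alpha_0}$. Thus $cF/(\lambda2^{l\alpha_0})$ is an admissible regression function for the region $T_j$. The assumed rate and Lemma 17 give
$$\|R_\lambda F\|_{T_j}\le C\lambda2^{l\alpha_0}h^\alpha\le C2^{-l\tau}.$$

The function $z$ oscillates too fast to be reproduced by $R_\lambda$. To see this, let $t:=2^{-l(1-\varepsilon/2)}$ and $s\ge2m$. Then
$$\|R_\lambda z\|_\Omega\le\lambda^{-1}\|K_{\mathrm P}z\|_\Omega\le C\lambda^{-1}\|z\|_{-2m}\le C\lambda^{-1}t^{2m}\big(\|z\|_0+t^{-s}\|z\|_{-s}\big).$$
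Here $\lambda^{-1}t^{2m}\asymp2^{-l\varepsilon m}$ and $\|z\|_0\le C\|Kv\|_{T_{j+1}}$. Also $t^{-s}\|z\|_{-s}\le C2^{-l\varepsilon s/2}\le C2^{-l\tau}$ for large $s$. We arrive at
$$\|Kv\|_{T_j}\le C2^{-l\varepsilon m}\|Kv\|_{T_{j+1}}+C2^{-l\tau}.$$
Iterating $J$ times and using $\|Kv\|_{T_J}\le C$ proves (13), and hence the first assertion.

For the second assertion, $\Omega=X$ and $(\lambda_n)$ do not depend on $S$ and $S'$. So Lemma 18 is needed for one fixed region only. All other constants above are at most $Cr^{-N}$, and $J$ and $s$ do not depend on $r$. This gives (2). ∎

**Proof of Theorem 8.** The idea is to place data outside $U$ that make the SVM as large as $\lambda^{-1/2}$ in a region without samples.

*Step 1: a test function.* Let $H_\emptyset:=\{F\in H:F|_U=0\}$. For a finite set $\Sigma$, let $H_\Sigma$ consist of those $F\in H_\emptyset$ that vanish on $\Sigma$. Write $v_\Sigma$ for the orthogonal projection of $v$ onto $H_\Sigma$. We need a smooth $v$ supported in $T$ and an open coordinate ball $O\subset\Omega\setminus\overline U$ on which $v_\emptyset$ has no zeros.

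If $k$ is not Markov, take test functions $u,v$ with disjoint supports and $\langle u,v\rangle_H\ne0$. Choose $T\supset\operatorname{supp}v$ and $\varrho$ such that $u\in H_\emptyset$. Then $v_\emptyset\ne0$, and $O$ exists once $\Omega$ is large enough.

For a Matérn kernel with $m\notin\mathbb N$, the operator $A=c(\gamma^{-2}-\Delta)^m$ is anti-local: if $F$ and $AF$ both vanish on a non-empty open set, then $F=0$ (Segal and Goodman, 1965; Murata, 1973). By mollification this holds for all $F\in H$. Take any smooth $v\ne0$ supported in $T$. Outside $\overline U$ we have $A(v-v_\emptyset)=0$. If $v_\emptyset$ vanished on an open subset of $\Omega\setminus\overline U$, we would get $v=v_\emptyset\in H_\emptyset$, which is false. So $O$ exists whenever $\overline U\neq\Omega$.

*Step 2: a non-zero derivative.* Let $m>d/2+1$. We claim that there are $\Sigma\subset O$ with $|\Sigma|\le2$, a point $z\in\Sigma$, and a unit vector $e$ with $\partial_ev_\Sigma(z)\ne0$.

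Suppose not. Fix $z_0\in O$, let $\kappa$ be the kernel of $H_{\{z_0\}}$, and put $v':=v_{\{z_0\}}$. For $z\in O\setminus\{z_0\}$,
$$v_{\{z_0,z\}}=v'-v'(z)\,\kappa(z,\cdot)/\kappa(z,z).$$
The vanishing of its gradient at $z$ says that $z\mapsto v'(z)/\sqrt{\kappa(z,z)}$ has zero gradient on $O\setminus\{z_0\}$. This quotient tends to $0$ at $z_0$. Indeed, $v'$ and $\nabla v'$ vanish at $z_0$, whereas testing with cut-off linear functions gives $\sqrt{\kappa(z,z)}\ge c|z-z_0|$. Hence $v'=0$ on $O$.

So on $O$, the kernel section of $H_\emptyset$ at every $z_0\in O$ is a multiple of $v_\emptyset$. The kernel matrix of $H_\emptyset$ at two points of $O$ then has rank one. This is impossible, since functions in $H_\emptyset$ take arbitrary values at these points.

*Step 3: the distributions.* Suppose that, along a subsequence, there are $\lambda=\lambda_n$ with $\sup_{\mathcal P}\mathcal E_T=o(n^{-2\sigma/(2\sigma+d)})$. Lemma 18 gives $h\to0$ and $hn^{1/(2\sigma+d)}\to\infty$. Since $h^{2\sigma}=h^{2\alpha_0}\lambda$, it follows that
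$$\sup_{\mathcal P}\mathcal E_T=o(h^{2\alpha_0}\lambda),\qquad h^{-d}/n=o(\lambda),\qquad n\lambda\to\infty. \tag{14}$$
Let $f^*:=h^{\alpha_0}\bar f$, where $\mathrm P_X$ and $\bar f$ are chosen as follows.

- (a) If $m\le d/2+1$, take $z\in O$, $\Sigma:=\emptyset$, and $\mathrm P_X:=(1-\lambda)\operatorname{Unif}(U)+\lambda\delta_z$. Put $\bar f:=\lambda^{-1/2}\mathbf 1_{\{z\}}$.
- (b) If $m>d/2+1$, take $\Sigma,z,e$ from Step 2 and $z':=z+\lambda^{1/2}e$. Put $\mathrm P_X:=\frac14\operatorname{Unif}(U)+\frac12\operatorname{Unif}(\Sigma)+\frac14\delta_{z'}$ and $\bar f:=\mathbf 1_{\{z'\}}$.

In both cases $\mathrm P(\bar f^2)\le1$, and $\bar f$ agrees almost surely with $\lambda^{-1/2}$ times a fixed test function. Hence $a(s)\le Ch^{2\alpha_0}\min\{1,s/\lambda\}\le Cs^{\alpha_0/m}$, and $\mathrm P\in\mathcal P$ for large $M$. In case (b) the labels are bounded. So are those used in Lemma 18, because $\alpha>d/2$.

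Let $f_n$ be the SVM for the labels $\bar f(x_i)$, and put $F_n:=\lambda^{1/2}f_n$. By (5),
$$\mathrm D(f_n^2)+\|F_n\|_H^2\le \mathrm D(\bar f^2),\qquad\langle F_n,v\rangle_H=-\lambda^{-1/2}\mathrm D(f_nv). \tag{15}$$
We have $|\mathrm D(f_nv)|\le C\|f_n\|_T+Z_{V_U}(1)\,|f_nv|_\lambda$. By (14) and Lemma 13, both $\mathbb E\|f_n\|_T^2$ and $\mathbb EZ_{V_U}(1)^2$ are $o(\lambda)$. By (10) and (15), $|f_nv|_\lambda$ is bounded in probability. Thus $\langle F_n,v\rangle_H\to0$ in probability.

We can therefore select a sequence of samples, regular for $V_U$, along which $\langle F_n,v\rangle_H\to0$ and the empirical masses of the atoms are asymptotic to their true masses. By (15), a subsequence of $(F_n)$ converges weakly in $H$ to some $F$, and $\langle F,v\rangle_H=0$.

By (10) and (15), $\chi f_n$ is bounded in $L_2$ for every $\chi\in C_c^\infty(U)$, and $f_n$ is bounded on $\Sigma$. Hence $F\in H_\Sigma$, and so
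$$\langle F,v_\Sigma\rangle_H=0. \tag{16}$$

*Step 4: the limit equation.* In case (a), passing to the limit in (5) gives
$$\langle F,\phi\rangle_H=\eta\,\phi(z)\quad\text{for all }\phi\in H_\emptyset,\qquad\eta:=1-F(z).$$
Since $v_\emptyset(z)\ne0$, (16) forces $\eta=0$. Then $F=0$, which contradicts $F(z)=1$.

In case (b), $F_n\to F$ locally in $C^1$ by compact embedding, so $f_n(z')-f_n(z)\to\partial_eF(z)$. Along a further subsequence, $1-f_n(z')$ tends to some $\eta$. Passing to the limit in (5) gives
$$\langle F,\phi\rangle_H=\tfrac14\eta\,\partial_e\phi(z)\quad\text{for all }\phi\in H_\Sigma .$$
By Step 2 and (16), again $\eta=0$ and $F=0$. Consequently, $f_n(z')\to1$ and $f_n(z)\to1$.

Now insert into (5) a fixed $\phi\in H_\emptyset$ that equals $1$ near $z$ and vanishes on $\Sigma\setminus\{z\}$. Since $\lambda\langle f_n,\phi\rangle_H\to0$ and $f_n(z')\to1$, we obtain $f_n(z)\to0$. This is a contradiction. ∎

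**Proof of Corollaries 9 and 10.** The positive part of Corollary 9 is Theorem 6. If $\alpha-\alpha_0>g(k)$, then $k$ is not Markov, and $\alpha-\alpha_0$ exceeds either $m$ or the supremum of the orders of locality. Theorem 8 covers the first case and Theorem 7 the second.

In Corollary 10, the upper bound is Theorem 6 with $\sigma$ in place of $\alpha$. The lower bound follows from Lemma 18 and Theorem 8. ∎

**Proof of Theorem 11.** The upper bound is Theorem 6 with $\alpha=\alpha_0$.

For the lower bound, let $\mu_l$ be the eigenvalues of $K_{\mathrm P}$, and put $Q_\pm:=(1+\lambda\Lambda^{2m}/c_\pm)^{-1}$. These are the operators $R_\lambda$ of two kernels that are $m$-local by (7). Let $n\to\infty$ in Theorem 2 and Lemma 17 for these kernels. This shows that $Q_\pm\varphi=O(h^{\alpha_0+m})$ in $L_2$ on compact sets disjoint from $\operatorname{supp}\varphi$. The same holds for $\check\varphi(x):=\varphi(-x)$ and its support, which lies in the interior of $T$.

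On harmonics of degree $l$, the multipliers of $R_\lambda$ and of $Q_+$ (for even $l$) or $Q_-$ (for odd $l$) differ by at most $\varepsilon_l\lambda/(\mu_l+\lambda)$, where $\varepsilon_l\to0$ by (4). Moreover, $\|\varphi-R_\lambda\varphi\|_\Omega^2\le a(\lambda)\le Ch^{2\alpha_0}$, and each fixed degree contributes only $O(\lambda^2)$ to this. Splitting $\varphi$ into its even and odd parts, we obtain in $L_2$, as $\lambda\to0$,
$$R_\lambda\varphi=\tfrac12(Q_++Q_-)\varphi+\tfrac12\zeta+o(h^{\alpha_0}),\qquad\zeta:=(Q_+-Q_-)\check\varphi .$$
The first term is $o(h^{\alpha_0})$ on $T$. The function $\zeta$ is $o(h^{\alpha_0})$ outside $T$, and its integral over $S^d$ is $O(\lambda)$. Hence
$$\inf_{t\in\mathbb R}\|R_\lambda\varphi-t\|_T\ge\tfrac12\|\zeta\|_\Omega-o(h^{\alpha_0}). \tag{17}$$

Let $\varphi_l$ be the component of degree $l$ of $\varphi$, and put $\xi_l:=\lambda(1+l)^{2m}$. Then
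$$a(\lambda)\asymp\sum_l\min\{1,\xi_l\}\|\varphi_l\|_0^2 .$$
For $b>1$, the terms with $\xi_l>b$ sum to at most $Ca(\lambda/b)$, and those with $\xi_l<1/b$ to at most $Cb^{-1}a(b\lambda)$. Since $0<\alpha_0<m$, both are small fractions of $a(\lambda)$ for a large constant $b$. On the remaining degrees, the multiplier of $Q_+-Q_-$ is bounded away from zero, because $c_+\ne c_-$. Thus $\|\zeta\|_\Omega\ge ch^{\alpha_0}$.

The operator $R_\lambda$ maps constants to constants, and $\varphi=0$ on $T$. So (17) gives
$$\|R_\lambda f^*-f^*\|_T\ge ch^{\alpha_0} \tag{18}$$
for all $\lambda\le\lambda_0$, where $\lambda_0$ does not depend on $c_0$. For $\lambda>\lambda_0$, the left-hand side is at least
$$c_0\frac{\lambda_0}{\mu_0+\lambda_0}\mathrm P_X(T)^{1/2}-\|\varphi\|_\Omega,$$
which exceeds $1$ for large $c_0$. So (18) holds for all $\lambda$.

Finally, $\|R_\lambda f^*-f^*\|_\Omega\le Ch^{\alpha_0}$. If $h\ge n^{-1/(2\alpha_0+d)}$, then (18) and Lemma 17 give $\mathcal E_T\ge ch^{2\alpha_0}$. For smaller $h$, Lemma 16 applies. In both cases $\mathcal E_T\ge cn^{-2\alpha_0/(2\alpha_0+d)}$. ∎
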